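# Repairing every corrupted label in transfer regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately each individual label can be restored when an adversary corrupts a fraction $\epsilon$ of the $n$ target labels in a high-dimensional Gaussian linear model, and clean source data are available. Suppose that the domain shift has $\ell_1$ norm at most $h$ and at most $s$ nonzero entries. We show that the minimax sup-norm error for the corruption vector is of order
$$\sigma\sqrt{\log n}+\min\Big\{\sigma\epsilon\sqrt s,\ \sqrt{\sigma\epsilon h}\,(\log n)^{1/4}\Big\}.$$
This holds whenever $\epsilon$ stays below $1/2$ by a fixed margin and the uncorrupted problem can be solved consistently with a logarithmic factor to spare. It is a case of one formula, sharp up to constants for every solid class of shifts. The same formula gives the size of the largest outlier that can be hidden from all tests. For corruption fractions below an absolute constant, a polynomial-time algorithm attains it without knowing the shift or the number of corruptions. The extended Lasso can miss this rate by a factor of nearly $\sqrt n$.

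**Keywords:** adversarial corruption; masking; minimax rate; outlier identification; transfer learning.

## 1 Introduction

A regression with corrupted labels is often fitted in order to correct the labels themselves. The operator of a sensor network wants to know which readings are wrong, and by how much. A small average error does not provide this, since it allows a few readings to be badly misjudged. In classical terms, outliers may mask one another, and an identification rule is judged by the largest outlier that it can miss (Davies and Gather, 1993; Becker and Gather, 2001).

In high dimensions, the standard method estimates the coefficients and a sparse corruption vector $e^*$ jointly. This is the extended Lasso of Nguyen and Tran (2013), which is equivalent to penalized Huber regression (She and Owen, 2011). Nguyen and Tran also bound $\|\hat e-e^*\|_\infty$, for a fixed corruption vector and under lower bounds on the nonzero entries. For adversarial corruptions, Dalalyan and Thompson (2019) obtain nearly optimal $\ell_2$ rates for the coefficients. Corrupting a fraction $\epsilon$ of the labels costs about $\sigma\epsilon$, whatever the dimension, and this cost is unavoidable (Diakonikolas et al., 2026).

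Transfer regression uses source samples whose coefficients lie within $\ell_1$ distance $h$ of the target (Bastani, 2021; Li, Cai and Li, 2022). Pan (2025) combines it with the extended Lasso. Lemma 1 of that paper states that every label is then repaired to the level of the noise: in the units of the labels, $\|\hat e-e^*\|_\infty=O_P(\sqrt{\log n})$. Its sample-size condition allows $h$ to be nearly $\sqrt n$ and $\epsilon$ to be nearly constant. This raises a question. *If the adversary sees the data, how well can every label be repaired, and what does the source contribute?*

The closest work on the underlying phenomenon concerns instance-targeted poisoning (Gao, Karbasi and Mahmoody, 2021). For classifiers of VC dimension $d$, an adversary aiming at one test point forces error of order $d\epsilon$ in the realizable case (Hanneke et al., 2022). In the agnostic case it forces excess error about $\sqrt{d\epsilon}$ (Chornomaz et al., 2025). The idea that aiming at one point brings in the dimension is theirs. We identify what replaces the dimension for a domain shift, when all labels must be protected at once. Our contributions are the following.

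- We give an algorithm that, for a shift $\Delta$, repairs all labels with error of order
$$\sigma\sqrt{\log n}+\Big\{\sum_{j}\min\big(\Delta_j^2\log n,\ \sigma^2\epsilon^2\big)\Big\}^{1/2}.$$
There is no factor $\log p$ or $\log(1/\epsilon)$. The algorithm adapts to both $\Delta$ and $\epsilon$.

- We prove a matching lower bound on every centered coordinate box of shifts. An adversary can insert an outlier of this size while the whole dataset stays close in total variation to a clean one. Repair at the noise level is therefore impossible, for every estimator, in much of the range of $(h,\epsilon)$ described above.

- We show that a source too small to improve the $\ell_2$ rate can improve label repair by a power of $n$. The extended Lasso, with penalties of the usual order, does not deliver this gain even when the shift is zero.

Section 2.2 treats a known number of corruptions, Section 2.3 removes that knowledge, and Section 2.4 gives the minimax rates. Section 3 makes the comparisons, and Section 4 discusses limitations. The Appendix contains the proofs.

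## 2 Methodology and main results

### 2.1 Notations

Write $L=\sqrt{\log n}$ and $\ell=\log(np)$. For $\tau\ge0$, let $\psi_\tau(t)=\max\{-\tau,\min(t,\tau)\}$, applied to vectors entrywise, and let $\psi=\psi_1$. For $\theta\in\mathbb R^p$, put
$$N_t(\theta)=\Big\{\sum_j\min(\theta_j^2,t^2)\Big\}^{1/2}.$$
This is nondecreasing in $t$ and $1$-Lipschitz in $\theta$, and $N_{at}\le aN_t$ for $a\ge1$.

The Gaussian width of a set $\mathcal B$ is $W(\mathcal B)=E\sup_{b\in\mathcal B}\langle\zeta,b\rangle$, with $\zeta$ standard normal. An unmarked norm is Euclidean. The vector $\theta_S$ agrees with $\theta$ on $S$ and vanishes elsewhere. The matrix $X_{ET}$ has rows $E$ and columns $T$. The letters $c,C$ denote positive absolute constants, which may change between lines. All statements are for $n$ larger than an absolute constant, unless a further dependence is indicated.

### 2.2 Oracle label repair

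The target data follow
$$Y=X\beta^*+\xi+e^*,\qquad \|e^*\|_0\le k,\qquad \epsilon=k/n, \tag{1}$$
where $X\in\mathbb R^{n\times p}$ has rows $x_i$. The vector $e^*$ is chosen by an adversary, possibly randomized, who sees $\beta^*$, $X$, $\xi$ and the source data. We call $k$ its budget.

Let $\bar\beta$ be the average coefficient vector of the sources, and let $\hat\beta^D$ be an estimate of it from the source data. The domain shift is $\Delta=\beta^*-\bar\beta$. If every source is within $\ell_1$ distance $h$ of the target, then $\|\Delta\|_1\le h$. Our results are stated through
$$\rho_k(\Delta)=L\{\sigma+N_\lambda(\Delta)\},\qquad \lambda=\sigma\epsilon/L, \tag{2}$$
which is the quantity displayed in the Introduction.

The threshold $\lambda$ balances two costs. If $d$ coordinates are fitted from the target data, the adversary can move the fit by $\sigma\epsilon$ in the direction of $x_i$. This changes the $i$th fitted label by $\sigma\epsilon\sqrt d$. A coordinate left at its source value costs $x_{ij}\Delta_j$ instead, and these terms have random signs. It therefore pays to fit only the coordinates with $|\Delta_j|\gtrsim\lambda$, even when smaller ones can be estimated.

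The adversary can also influence which coordinates are fitted. We therefore make the selection gradual, and different for each label. Step 3 below does this. Step 4 is a robust form of the one-step correction of Zhang and Zhang (2014).

> **Algorithm 1: Oracle label repair**
>
> **Input:** $(X,Y)$, $\hat\beta^D$, $\sigma$, $k$. **Output:** $\hat\mu_{i,k}$ for $i\le n$.
>
> 1. **Centering.** Put $y=Y-X\hat\beta^D$. Split the target indices into three fixed folds of nearly equal size. For each fold, call one of the other two its *pilot fold* and the remaining one its *correction fold*. Carry out Steps 2–4 for each $i$, with $g=x_i$.
> 2. **Pilot.** On the pilot fold $I$, take the $b$-component of a minimizer of
> $$\frac1{2|I|}\sum_{l\in I}(y_l-x_l^\top b-e_l)^2+\lambda_0\|b\|_1+\frac{\sigma}{|I|}\|e\|_1,\qquad\lambda_0=A\sigma\sqrt{\ell/n}.$$
> 3. **Clipping the covariates.** Compute
> $$F(b)=\sum_j\int_0^{b_j}\psi_{|t|/\lambda}(g_j)\,dt,\qquad v=v(b)=\nabla F(b)=\big(\psi_{|b_j|/\lambda}(g_j)\big)_{j\le p}.$$
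> 4. **Correction.** If $v=0$, put $\hat t=0$. Otherwise put $w=v/\|v\|$ and, on the correction fold $I'$, let $\hat t$ minimize $|\Psi(t)|$ over $|t|\le\sigma$, where
> $$\Psi(t)=\frac1{|I'|}\sum_{l\in I'}\psi(x_l^\top w)\,\psi_\sigma\big(y_l-x_l^\top(b+tw)\big).$$
> Return $\hat\mu_{i,k}=g^\top\hat\beta^D+F(b)+\|v\|\hat t$.

Here $A$ is a large absolute constant. The algorithm solves three convex programs and $n$ scalar problems, and each $\Psi$ is monotone and piecewise linear. We use the following conditions.

- **(C1) Covariates and noise.** The entries of $X$ are independent $\mathcal N(0,1)$. The noise $\xi\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$. The source data are independent of $(X,\xi)$.
- **(C2) Source accuracy.** $\|\hat\beta^D-\bar\beta\|\le\sigma\ell^{-3/2}$ with probability at least $1-1/n$.
- **(C3) Sample size.** $\ell^4\le n$ and $N_{\sigma\sqrt{\ell/n}}(\Delta)\le\sigma\ell^{-3/2}$.

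For one source with an $s_0$-sparse coefficient vector, and design and noise as in (C1), the Lasso satisfies (C2) with $Cs_0\ell^4$ observations. The second part of (C3) holds if $\|\Delta\|_1\sqrt{\ell/n}\le\sigma\ell^{-3}$, or if $\|\Delta\|_0\ell^4\le n$. Up to logarithms, these are the usual conditions for consistency without corruption. No lower bound on the nonzero coefficients or corruptions is needed.

Sample splitting does not make the pilot independent of $x_i$, because the adversary can write information about $x_i$ into the pilot fold. We therefore control all the pilots that it can produce.

**Lemma 1.** *There is an absolute constant $\epsilon_0>0$ with the following property. Assume (C1) and (C3), take $\sigma=1$, and fix source data satisfying the bound in (C2). Let $1\le k\le\epsilon_0n$, and put*
$$\theta=\beta^*-\hat\beta^D,\qquad Q=\ell^{-3},\qquad\kappa=Q+\epsilon\log(1/\epsilon).$$
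*Let $\mathcal B$ be the set of all solutions of Step 2 on a given fold, over all $e^*$ with $\|e^*\|_0\le k$. Let $b^0$ be a solution for $e^*=0$. With probability at least $1-Cn^{-3}$:*

1. *every $b\in\mathcal B$ satisfies $\|b-\theta\|^2+\|b\|_0\,\ell/n\le C(Q+\epsilon)$;*
2. *$\operatorname{diam}(\mathcal B)\le C\sqrt{\kappa\epsilon}$ and $W(\mathcal B)\le C\epsilon\sqrt{n\kappa\log(1/\epsilon)}$;*
3. *$\|b^0-\theta\|_\infty\le C\lambda_0$.*

**Proposition 1.** *Assume (C1) and (C3), and fix source data satisfying the bound in (C2). Let $\sqrt nL\le k\le\epsilon_0n$. There is an absolute constant $C_1$ such that, with probability at least $1-Cn^{-2}$,*
$$|\hat\mu_{i,k}-x_i^\top\beta^*|\le C_1\rho_k(b)\le C\rho_k(\Delta)$$
*simultaneously for all $i$ and all $e^*$ with $\|e^*\|_0\le k$. Here $b$ is the pilot used for label $i$.*

The radius $C_1\rho_k(b)$ is observable. Flag label $i$ when $|Y_i-\hat\mu_{i,k}|>(C_1+3)\rho_k(b)$. Since $\|\xi\|_\infty\le3\sigma L$ with high probability, this rule flags no clean label, and it finds every corruption larger than $C\rho_k(\Delta)$.

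### 2.3 Adaptive label repair

Observable radii allow us to remove $k$ by intersecting intervals, following Lepski (1991) and Jain, Orlitsky and Ravindrakumar (2022).

> **Algorithm 2: Adaptive label repair**
>
> **Input:** $(X,Y)$, $\hat\beta^D$, $\sigma$. **Output:** $\hat e$.
>
> 1. **Candidate budgets.** Put $k_0=\lceil\sqrt nL\rceil$ and $\mathcal K=\{k_0,2k_0,4k_0,\dots\}\cap[1,\epsilon_0n]$.
> 2. **Intervals.** For $k\in\mathcal K$, let $J_{i,k}$ be the closed interval with center $\hat\mu_{i,k}$ and radius $C_1\rho_k(b)$.
> 3. **Intersection.** For each $i$, take the smallest $k\in\mathcal K$ for which $\bigcap_{k'\in\mathcal K,\,k'\ge k}J_{i,k'}$ is nonempty. Choose $\hat\mu_i$ in this set and return $\hat e_i=Y_i-\hat\mu_i$.

**Theorem 1.** *Under (C1)–(C3), with probability at least $1-C/n$, Algorithm 2 satisfies*
$$\|\hat e-e^*\|_\infty\le C\sigma\sqrt{\log n}+C\Big\{\sum_{j=1}^p\min\Big(\Delta_j^2\log n,\ \frac{\sigma^2\|e^*\|_0^2}{n^2}\Big)\Big\}^{1/2}$$
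*simultaneously for all $e^*$ with $\|e^*\|_0\le\epsilon_0n/2$.*

The sum has the form of the ideal risk of Donoho and Johnstone (1994). In the Gaussian sequence model, mimicking that risk costs a factor $\log p$. Here it costs only a constant.

### 2.4 Minimax rates

As in Donoho, Liu and MacGibbon (1990), we prove the lower bound on coordinate boxes. The law of the source data is fixed, and $\bar\beta$ is arbitrary and may be known.

**Theorem 2.** *Assume (C1). Let $1\le k\le n$ and $\Delta^0\in\mathbb R^p$. There are a prior on the box $\{\Delta:|\Delta_j|\le|\Delta^0_j|\text{ for all }j\}$ and an adversary with budget $k$ such that, under this prior:*

1. *$\|e^*\|_\infty\ge\rho_k(\Delta^0)/40$ with probability at least $7/8$;*
2. *the laws of the corrupted and uncorrupted datasets are within total variation distance $1/8$.*

*Consequently, for every estimator there are a shift in the box and an adversary with budget $k$ for which $\|\hat e-e^*\|_\infty\ge\rho_k(\Delta^0)/80$ with probability at least $3/8$.*

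The adversary spends one corruption on the outlier. It uses the others to make the data look as if they came from a nearby coefficient vector, under which the outlier is an ordinary observation.

Call $\Theta\subset\mathbb R^p$ *solid* if it contains the box of each of its points. Examples include sparse vectors, strong and weak $\ell_q$ balls, axis-aligned ellipsoids, and their intersections. Let $\mathcal R_k(\Theta)$ be the infimum of the $r$ for which some estimator has $P(\|\hat e-e^*\|_\infty>r)\le1/4$ for all $\Delta\in\Theta$ and all adversaries with budget $k$.

**Theorem 3.** *Assume (C1) and (C2), and let $\Theta$ be a nonempty solid set whose elements satisfy (C3). For fixed $\gamma\in(0,1/2)$, $n\ge n_0(\gamma)$ and $1\le k\le(1/2-\gamma)n$,*
$$\mathcal R_k(\Theta)\asymp\sup_{\Delta\in\Theta}\rho_k(\Delta),$$
*with constants depending only on $\gamma$. In particular, for $\Theta=\{\|\Delta\|_1\le h,\ \|\Delta\|_0\le s\}$ with $1\le s\le p$,*
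$$\mathcal R_k(\Theta)\asymp\sigma\sqrt{\log n}+\min\Big\{\sigma\epsilon\sqrt s,\ \sqrt{\sigma\epsilon h}\,(\log n)^{1/4}\Big\}. \tag{3}$$
*For $k\ge n/2$, instead, $\mathcal R_k(\Theta)\asymp(\sigma+\sup_{\Delta\in\Theta}\|\Delta\|)\sqrt{\log n}$. All the upper bounds use the source only through $\hat\beta^D$.*

In the range of (3), repair at the noise level is possible exactly when
$$\epsilon\lesssim\sqrt{\log n}\,\max(s^{-1/2},\sigma/h).$$
Once half of the labels may be corrupted, no method improves on the rate of the source fit alone.

## 3 Comparisons

**With and without a source.** Setting $\bar\beta=\hat\beta^D=0$ in Theorem 3 gives the target-only rate $\sigma\sqrt{\log n}+\sigma\epsilon\sqrt s$ for $s$-sparse regression. Take $p=n$, $s\asymp n^{1/2}$ and $\epsilon\asymp n^{-1/8}$, so that this rate is $\sigma n^{1/8}$. Now add $n^{0.6}$ observations from an $s$-sparse source within $\ell_1$ distance $\sigma$ of the target. The repair error falls to $\sigma\sqrt{\log n}$. The $\ell_2$ rate for $\beta^*$ is $\sigma\epsilon$, up to logarithms, in both cases.

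**Independent contamination.** Suppose that the triples $(x_l,\xi_l,e_l^*)$ are independent given the source data, as in Huber's model, and that at most $\epsilon_0n$ labels are corrupted with high probability. The pilot is then independent of $x_i$. By Lemma 1, the residuals $y_i-x_i^\top b$ estimate all the $e_i^*$ to within $C\sigma\sqrt{\log n}$. The second term of (3) is thus the price of corruptions that are coordinated across observations.

**The extended Lasso.** The transfer step of Pan (2025), rescaled to the units of (1), is
$$(\tilde\Delta,\tilde e)\in\arg\min_{b,e}\ \frac1{2n}\|Y-X(\hat\beta^D+b)-e\|^2+\lambda_0\|b\|_1+\frac\tau n\|e\|_1. \tag{4}$$
The usual tuning has $\tau\asymp\sigma\sqrt{\log n}$ and $\lambda_0$ of the order used in Algorithm 1.

**Proposition 2.** *Assume (C1), $p\ge n\ge\ell^4$ and $\hat\beta^D=\bar\beta=\beta^*$. Take $\lambda_0$ as in Algorithm 1 and any $\tau\ge\sigma$. For each $1\le k\le n$, some adversary with budget $k$ forces*
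$$\|\tilde e-e^*\|_\infty\ge c\,\sigma\epsilon^2\sqrt n/\ell-\tau-\sigma L$$
*with probability at least $3/4$.*

For a small fixed $\epsilon$, polynomial $p$ and the usual $\tau$, this error is at least of order $\sigma\sqrt n/\log n$. Algorithm 2 has error $O(\sigma\sqrt{\log n})$ on the same problem.

## 4 Discussion

Label repair and coefficient estimation respond differently to an adversary. Each coordinate learned from the target data gives the adversary more control over individual fitted labels. A clean source helps because it allows most coordinates to be left alone, and (2) measures how much it helps.

Several limitations remain. We assume an isotropic Gaussian design and a known noise level. The constants are not optimized, and we report no numerical experiments. For $\epsilon_0/2<\epsilon\le1/2-\gamma$, our upper bound uses a pilot found by exhaustive search, and we do not describe the transition as $\epsilon\uparrow1/2$. Finally, Theorem 2 holds without (C3), but we do not expect it to be sharp when the part of the shift that cannot be estimated exceeds the noise.

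## Appendix: Proof of Main Results

By scaling, take $\sigma=1$. We use the standard inequalities of Hoeffding, Bernstein and Sudakov–Fernique, Gaussian concentration, and the following two facts (Vershynin, 2018, Chapter 8).

**(VC)** For a class of sets of VC dimension $d$ and $m$ independent observations from one law, empirical and true probabilities differ uniformly by at most $C\sqrt{(d+t)/m}$, with probability at least $1-\exp(-t)$.

**(T)** Talagrand's comparison inequality. Suppose that the increments $Z_b-Z_{b'}$ of a centered process on $\mathcal B$ have sub-Gaussian norm at most $K\|b-b'\|$. Then, with probability at least $1-2\exp(-t^2)$,
$$\sup_{b,b'}|Z_b-Z_{b'}|\le CK\{W(\mathcal B)+t\operatorname{diam}(\mathcal B)\}.$$

For the upper bounds, fix source data satisfying the bound in (C2). Then $y=X\theta+\xi+e^*$, and $N_{\lambda_0}(\theta)^2\le(A+1)^2Q$ by (C3). Put
$$S=\{j:|\theta_j|>\lambda_0/2\},\qquad\eta=\xi+X\theta_{S^c}.$$
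Then
$$y=X\theta_S+\eta+e^*,\qquad \lambda_0^2|S|+\|\theta_{S^c}\|^2\le CQ. \tag{5}$$
Let $M=\lfloor c_0n/\ell\rfloor$. We choose $c_0$ small, then $A$ large, then $\epsilon_0$ small, and finally $n$ large. In particular, $|S|\le M$.

In Lemmas 2 and 3 and the proof of Lemma 1, $X$ and $\eta$ are restricted to a fixed set of $m$ rows, where $n/4\le m\le n$.

**Lemma 2.** *With probability at least $1-Cn^{-3}$:*

- *(a) $\|Xu\|\le2\sqrt m\|u\|$ for all $4M$-sparse $u$;*
- *(b) for all $4M$-sparse $u$, at most $m/10$ rows have $|x_l^\top u|<\|u\|/10$;*
- *(c) $\|X_{ET}\|_{\rm op}^2\le C\{|E|\log(3n/|E|)+|T|\ell\}$ for all nonempty $E,T$;*
- *(d) at least $m/3$ rows have $|\eta_l|\le1/2$;*
- *(e) $\|X^\top\psi(\eta)\|_\infty\le3m\lambda_0/4$.*

*Proof.* For fixed $E,T$, we have $\|X_{ET}\|_{\rm op}\le\sqrt{|E|}+\sqrt{|T|}+t$ except with probability $\exp(-t^2/2)$. Union bounds give (a), for small $c_0$, and (c).

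For (b), note that $P(|\mathcal N(0,1)|<0.1)<0.08$. Slabs on a fixed set of at most $4M$ coordinates have VC dimension $O(M)$. Apply (VC) with $t=8M\ell$ and take a union bound over supports.

The $\eta_l$ are independent centered normals with variance at most $1.1$. Thus $P(|\eta_l|\le1/2)>0.36$, and Hoeffding's inequality gives (d).

Gaussian integration by parts gives $E\,x_{lj}\psi(\eta_l)=\theta_j\mathbf 1\{j\notin S\}P(|\eta_l|<1)$, which is at most $\lambda_0/2$ in absolute value. The summands $x_{lj}\psi(\eta_l)$ are sub-Gaussian. Hence (e) fails with probability at most $2p\exp(-cA^2\ell)$. ∎

Put $r_0=1/100$ and $G_\tau(u)=X^\top\psi_\tau(\eta-Xu)/m$, and write $G=G_1$.

**Lemma 3.** *Assume (a), (b) and (d). Let $u,w$ be supported on a common set of size at most $4M$, with $\|u\|\le r_0$ and $\|w\|=1$. Then at least $m/5$ rows satisfy*
$$|x_l^\top w|\ge1/10,\qquad|\eta_l-x_l^\top(u+tw)|\le1\quad\text{for all }|t|\le r_0.$$
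*Consequently, for $\tau\ge1$ and every multiple $d$ of $w$,*
$$\langle G_\tau(u)-G_\tau(u+d),d\rangle\ge\tfrac1{500}\|d\|\min(\|d\|,r_0). \tag{6}$$

*Proof.* By (a), at most $64r_0^2m$ rows have $|x_l^\top u|>1/4$. The same holds for $r_0w$. Removing these rows, and those in (b), from the rows in (d) leaves at least $m/5$.

In (6), every row contributes a nonnegative amount because $\psi_\tau$ is nondecreasing. Since $\psi_\tau$ is the identity on $[-1,1]$, each retained row contributes at least $\|d\|\min(\|d\|,r_0)/(100m)$. ∎

**Proof of Lemma 1.** Work on the event of Lemma 2. Minimizing over $e$ in Step 2 leaves the Huber loss, whose derivative is $\psi$. For $b\in\mathcal B$, put
$$u=b-\theta_S,\qquad a=\psi(\eta-Xu+e^*)-\psi(\eta-Xu).$$
Then $\|a\|_0\le k$ and $\|a\|_\infty\le2$. The optimality condition is
$$G(u)+X^\top a/m=\lambda_0z,\qquad z\in\partial\|b\|_1. \tag{7}$$

*Part 1.* Let $q=\psi(y-Xb)-\psi(\eta)$. By (7) and (e), $|(X^\top q)_j|\ge m\lambda_0/4$ whenever $b_j\ne0$. Apply (a) to $\min(\|b\|_0,M)$ of these columns to get
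$$\min(\|b\|_0,M)\le\frac{64\|q\|^2}{m\lambda_0^2}. \tag{8}$$
Since $\|q\|^2\le4m$, the right side is less than $M$ for large $A$. Thus $\|b\|_0<M$.

Take the inner product of (7) with $u$, and use $\langle z,u\rangle\ge\|u_{S^c}\|_1-\|u_S\|_1$. With (a), (e) and (5), this gives
$$\langle G(0)-G(u),u\rangle\le2\lambda_0\|u_S\|_1+\|a\|\|Xu\|/m\le C\sqrt{Q+\epsilon}\,\|u\|.$$
For small $\epsilon_0$ and large $n$, (6) now gives $\|u\|\le C\sqrt{Q+\epsilon}$. Substituting $\|q\|\le\|Xu\|+\|a\|$ into (8), and using (5), proves Part 1. We may assume from now on that
$$\|b-\theta\|+\|\theta_{S^c}\|\le r_0/2\qquad(b\in\mathcal B). \tag{9}$$

*Part 2.* Take $b,b'\in\mathcal B$, with corresponding vectors $a,a'$. Subtract their equations (7). By (6), (9) and monotonicity of the subdifferential,
$$c\|b-b'\|^2\le\langle a-a',X(b-b')\rangle/m.$$
The right side involves at most $2k$ rows and $Cn(Q+\epsilon)/\ell$ columns. By (c),
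$$\|b-b'\|\le C\sqrt{\kappa/n}\,\|a-a'\|.$$
Since $\|a-a'\|\le4\sqrt k$, this bounds the diameter. The set $\{a:\|a\|_0\le k,\ \|a\|_\infty\le2\}$ has Gaussian width at most $Ck\sqrt{\log(1/\epsilon)}$. The Sudakov–Fernique inequality gives the bound on $W(\mathcal B)$.

*Part 3.* We leave out one column, as in Javanmard and Montanari (2018). Let $b^{(j)}$ be the least-norm minimizer for $e^*=0$ under the constraint $b_j=\theta_j$, and put $u^{(j)}=b^{(j)}-\theta_S$. Its residual vector is independent of column $j$. Hence the $j$th coordinate of $G(u^{(j)})$ is conditionally a centered normal with variance at most $1/m$. With probability at least $1-n^{-3}$, it is at most $\lambda_0$ in absolute value for every $j$.

The other coordinates satisfy (7) with $a=0$. The argument for (8), applied to them, gives $\|b^{(j)}\|_0\le M$. Put $d=b^{(j)}-b^0$. Monotonicity in the coordinates other than $j$ gives
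$$\langle G(b^0-\theta_S)-G(u^{(j)}),d\rangle\le2\lambda_0|d_j|.$$
Since $\lambda_0\to0$, (6) yields $|\theta_j-b_j^0|\le\|d\|\le C\lambda_0$. ∎

**Proof of Proposition 1.** Fix $i$. Condition on the uncorrupted data of its pilot fold, on the event used in Lemma 1. The set $\mathcal B$ is then fixed. The vector $g=x_i$ and the uncorrupted correction fold remain independent, with their original laws. Each probabilistic bound below fails with probability at most $Cn^{-3}$. Recall that $\epsilon/\lambda=L$ and $L/\sqrt n\le\epsilon$.

Each coordinate $v_j(b)$ is odd in $g_j$ and $(1/\lambda)$-Lipschitz in $b_j$. Define
$$R(b)=F(\theta)-F(b)-\langle v(b),\theta-b\rangle,\qquad t^*=\langle w,\theta-b\rangle,$$
with $t^*=0$ if $v=0$. Then
$$x_i^\top\beta^*-\hat\mu_{i,k}=\{g^\top\theta-F(\theta)\}+R(b)+\|v\|(t^*-\hat t). \tag{10}$$

*Step 1: the clipping error.* The $j$th summand of $g^\top\theta-F(\theta)$ is
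$$\operatorname{sign}(g_j)\int_0^{\theta_j}(|g_j|-|t|/\lambda)_+\,dt.$$
It is odd in $g_j$, and its absolute value is at most $\min(|\theta_jg_j|,\lambda g_j^2/2)$. The summands are thus independent and centered, with sub-exponential norms at most $C\min(|\theta_j|,\lambda)$. Bernstein's inequality gives
$$|g^\top\theta-F(\theta)|\le C\{LN_\lambda(\theta)+\lambda L^2\}\le C\rho_k(\theta). \tag{11}$$
Also, $\|v(\theta)\|$ is a $1$-Lipschitz function of $g$, with second moment at most $N_\lambda(\theta)^2/\lambda^2$. Gaussian concentration gives
$$\|v(\theta)\|\le N_\lambda(\theta)/\lambda+3L\le\{N_\lambda(\theta)+3\}/\lambda. \tag{12}$$
Both (11) and (12) hold for every $\epsilon\le1$. By (9) and (12),
$$\sup_{b\in\mathcal B}\|v(b)\|\le V:=\{N_\lambda(\theta)+4\}/\lambda,\qquad\epsilon V\le4\rho_k(\theta).$$

*Step 2: the remainder.* We show that $\sup_{\mathcal B}|R(b)|\le CL$. If $\epsilon\ge Q$, then Lemma 1 gives
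$$|R(b)|\le\|\theta-b\|^2/(2\lambda)\le C\epsilon/\lambda=CL.$$
Suppose that $\epsilon<Q$, and write
$$R(b)=R(b^0)+\{F(b^0)-F(b)-\langle v(b),b^0-b\rangle\}+\langle v(b^0)-v(b),\theta-b^0\rangle.$$
The $j$th summand of $R(b^0)$ is odd in $g_j$ and bounded by $|g_j||\theta_j-b_j^0|$. Hence $|R(b^0)|\le CL\|\theta-b^0\|\le CL$. The term in braces is at most $\operatorname{diam}(\mathcal B)^2/(2\lambda)\le CL$ in absolute value.

The last term is a process in $b$ that vanishes at $b^0$. Its increment between $b$ and $b'$ is a sum of independent symmetric variables. By Part 3 of Lemma 1, the $j$th of them is bounded by $C\lambda_0|b_j-b_j'|/\lambda$. So (T) applies with $K=C\lambda_0/\lambda$.

As $1/n\le\epsilon<Q$, we have $\kappa\le2\ell^{-2}$. Part 2 of Lemma 1 then gives
$$W(\mathcal B)+L\operatorname{diam}(\mathcal B)\le C\epsilon\sqrt{n/\ell}.$$
The last term is therefore uniformly at most $C(\lambda_0/\lambda)\epsilon\sqrt{n/\ell}\le CL$ in absolute value.

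*Step 3: the correction.* Condition also on $g$. Let $m$ be the size of the correction fold, and assume the event of Lemma 2 on that fold. If $v=0$, the last term of (10) vanishes.

Otherwise, apply Lemma 3 with $u=b+t^*w-\theta_S$. Both $u$ and $w$ are supported on $\operatorname{supp}(b)\cup S$, and $\|u\|\le r_0$ by (9). At least $m/5-k\ge m/10$ of the resulting rows are uncorrupted. On these rows, the summands of $\Psi$ have slope at most $-1/100$ for $|t-t^*|\le r_0$. All other summands are nonincreasing. Since $t^*,\hat t\in[-1,1]$,
$$c|\hat t-t^*|\le|\Psi(\hat t)-\Psi(t^*)|\le2|\Psi(t^*)|. \tag{13}$$

Let $P_v$ be the orthogonal projection onto $v^\perp$. For $b\in\mathcal B$ and $v=v(b)$, define
$$Z_b=\frac1m\sum_{l\in I'}\psi_{\|v\|}(x_l^\top v)\,\psi\big(\xi_l+x_l^\top P_v(\theta-b)\big).$$
This is $\|v\|\Psi(t^*)$ computed from uncorrupted labels. Therefore
$$\|v\||\Psi(t^*)|\le|Z_b|+8\epsilon V. \tag{14}$$
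The two factors in each summand are independent and symmetric, so $EZ_b=0$.

Take $b,b'\in\mathcal B$, ordered so that $\|v\|\le\|v'\|$. The corresponding summands differ by at most
$$|x_l^\top(v-v')|+\|v-v'\|+\|v\|\,\big|x_l^\top\{P_v(\theta-b)-P_{v'}(\theta-b')\}\big|.$$
If $v\ne0$, then $\|v\|\|P_v-P_{v'}\|_{\rm op}=\|v\|\sin\angle(v,v')\le\|v-v'\|$. Together with (9), this bounds the sub-Gaussian norm of the difference by
$$C(\|v-v'\|+V\|b-b'\|)\le CV\|b-b'\|.$$
So (T) applies with $K=CV/\sqrt n$. Hoeffding's inequality bounds $|Z_{b^0}|$ by $CVL/\sqrt n$. Since $\kappa\log(1/\epsilon)\le C$, we have $W(\mathcal B)\le C\epsilon\sqrt n$. Hence
$$\sup_{\mathcal B}|Z_b|\le CV\{L+W(\mathcal B)\}/\sqrt n\le C\epsilon V.$$
By (13) and (14), $\|v\||\hat t-t^*|\le C\rho_k(\theta)$.

All three terms of (10) are now bounded by $C\rho_k(\theta)$, uniformly in $e^*$. The quantities $\rho_k(\theta)$, $\rho_k(b)$ and $\rho_k(\Delta)$ are at least $L$ and differ by at most $L$, so they are comparable. A union bound over $i$ completes the proof. ∎

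**Proof of Theorem 1.** With probability at least $1-C/n$, the conclusion of Proposition 1 holds for every $k\in\mathcal K$, and $\|\xi\|_\infty\le3L$.

Put $k^*=\|e^*\|_0$, and let $k$ be the smallest element of $\mathcal K$ with $k\ge k^*$. Every $J_{i,k'}$ with $k'\ge k$ contains $x_i^\top\beta^*$. Hence $\hat\mu_i\in J_{i,k}$, and
$$|\hat e_i-e_i^*|\le|\xi_i|+|\hat\mu_i-x_i^\top\beta^*|\le C\rho_k(\Delta).$$
If $k>k_0$, then $k\le2k^*$ and $\rho_k(\Delta)\le2\rho_{k^*}(\Delta)$. If $k=k_0$, then $\lambda\le\sqrt{\ell/n}$, and $\rho_k(\Delta)\le2L$ by (C3). ∎

**Proof of Theorem 2.** Subtract $X\bar\beta$ from the labels. The source data have a fixed law and are independent of the construction, so we omit them. Put
$$a_j=\min(|\Delta_j^0|,\lambda),\qquad N=\|a\|,$$
so that $\rho_k(\Delta^0)=L(1+N)$.

Suppose first that $N<1$. Take $\Delta=0$, and let the adversary reverse the sign of the noise entry of largest modulus. This leaves the law of the data unchanged. With probability tending to one, $\|e^*\|_\infty=2\|\xi\|_\infty\ge2L\ge\rho_k(\Delta^0)$.

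Suppose now that $N\ge1$. Put $t=L/10$ and $\nu_j=ta_j/N$, so that $\nu_j\le1$ and $\|\nu\|=t$. Draw $X$, a uniform index $I\le n$, and $\omega\sim\mathcal N(0,I_p)$ independently. With $g=x_I$, define
$$\omega_j^\pm=\omega_j\pm\nu_jg_j,\qquad\Delta_j^\pm=a_j\sin\omega_j^\pm.$$
The vectors $\Delta^+$ and $\Delta^-$ lie in the box and have the same law $\Pi$. This is our prior.

*Step 1: each of $\Delta^\pm$ is nearly independent of $X$.* Let $\Lambda$ be the density of $(\omega^+,g)$ with respect to the product of its marginals. For a Gaussian pair with correlation $r$, this density has second moment $(1-r^2)^{-1}$ under the product law. Thus
$$E\Lambda^2=\prod_j(1+\nu_j^2)\le\exp(t^2)=n^{1/100}.$$
The density of $(\omega^+,X)$ with respect to the product of its marginals is $n^{-1}\sum_i\Lambda(\omega^+,x_i)$. Under the product law, given $\omega^+$, the terms are independent with mean one. The $\chi^2$ divergence is therefore at most $n^{-99/100}$. The same holds for $\omega^-$.

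*Step 2: the two shifts are close, but disagree at $x_I$.* The difference $D=\Delta^+-\Delta^-$ has entries $D_j=2a_j\cos\omega_j\sin(\nu_jg_j)$. Since $\sum_ja_j^2\nu_j^2\le\lambda^2t^2=\epsilon^2/100$,
$$E\|D\|^2\le\epsilon^2/25,\qquad\operatorname{Var}(g^\top D)\le12\epsilon^2/100.$$
On the other hand,
$$E\,g^\top D=2\sum_ja_j\nu_j\exp\{-(1+\nu_j^2)/2\}\ge0.7\,tN.$$
By Chebyshev's inequality, with probability tending to one,
$$g^\top D\ge LN/20\ge\rho_k(\Delta^0)/40.$$

*Step 3: coupling the labels.* We use the total variation argument familiar from robust lower bounds (Chen, Gao and Ren, 2018). Given $(X,I,\omega)$, generate pairs $Y_l^\pm\sim\mathcal N(x_l^\top\Delta^\pm,1)$, independently over $l$. For $l=I$, use the same noise in both. For $l\ne I$, use a maximal coupling, so that the two labels differ with probability at most $|x_l^\top D|/\sqrt{2\pi}$.

Given $I$, the other rows are independent of $D$. The expected number of disagreements among them is at most $nE\|D\|/\pi\le k/10$. By Markov's inequality, there are at most $k-1$ of them with probability at least $0.9$. On this event, $e^+=Y^--Y^+$ satisfies
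$$\|e^+\|_0\le k,\qquad|e_I^+|=|g^\top D|.$$

*Step 4: the adversary.* Each $\xi^\pm=Y^\pm-X\Delta^\pm$ is standard normal and independent of $(X,I,\omega)$. By Step 1, each triple $(\Delta^\pm,X,\xi^\pm)$ is within total variation $o(1)$ of the true model, in which $\Delta\sim\Pi$, $X$ and $\xi$ are independent.

Given $(\Delta,X,\xi)$, the adversary draws $e^*$ from the conditional law of $e^+\mathbf 1\{\|e^+\|_0\le k\}$ given $(\Delta^+,X,\xi^+)=(\Delta,X,\xi)$. The bound in Claim 1 then holds with probability at least $0.9-o(1)$. The corrupted data are within total variation $0.1+o(1)$ of $(X,Y^-)$, which is within $o(1)$ of the uncorrupted data. This proves Claim 2. All the $o(1)$ bounds depend only on $n$.

Finally, in either case, let $p_0$ be the probability that $\|\hat e\|_\infty<\rho_k(\Delta^0)/80$ on uncorrupted data. The estimator fails with probability $1-p_0$ when there is no corruption. It fails with probability at least $p_0-1/4$ against our adversary. One of these numbers is at least $3/8$. Both are averages over the prior, so some shift in the box attains the bound. ∎

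**Proof of Theorem 3.** For $k\le(1/2-\gamma)n$, the lower bound is Theorem 2. If $k\le\epsilon_0n/2$, the upper bound is Theorem 1.

Suppose that $\epsilon_0n/2<k\le(1/2-\gamma)n$. Choose $\tau$ with $P(|\mathcal N(0,2)|>\tau)=\gamma/4$. Let $b$ be any vector with $\|b\|_0\le n/\ell^2$ such that $|y_l-x_l^\top b|\le\tau$ on at least $(1+\gamma)n/2$ rows. By (5), $\theta_S$ is such a vector with probability tending to one. Then $|x_l^\top(b-\theta_S)|\le2\tau$ on at least $\gamma n$ rows.

Argue as for Lemma 2(b), using $P(|\mathcal N(0,1)|\le\gamma)<0.8\gamma$. With probability tending to one, every nonzero $(2n/\ell^2)$-sparse $u$ has $|x_l^\top u|\le\gamma\|u\|$ on fewer than $\gamma n$ rows. Hence $\|b-\theta\|\le2\tau/\gamma+1$.

Take $\hat e_i=y_i-F(b)$, with $g=x_i$. By (12) and $1/\lambda\le2L/\epsilon_0$,
$$|F(b)-F(\theta)|\le\|v(\theta)\|\|b-\theta\|+\|b-\theta\|^2/(2\lambda)\le C_\gamma\rho_k(\theta).$$
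This inequality needs no independence between $b$ and $g$. Together with (11) and $\|\xi\|_\infty\le3L$, it proves the upper bound.

For (3), note that $N_\lambda(\Delta)^2\le\min(s\lambda^2,h\lambda)$ on $\Theta$. If $h\ge\lambda$, a vector with $\min(s,\lfloor h/\lambda\rfloor)$ entries equal to $\lambda$ attains this bound up to a factor $2$. If $h<\lambda$, both $\sup_\Theta\rho_k$ and the right side of (3) are of order $L$.

For $k\ge n/2$, the estimator $\hat e=y$ has error $\|X\theta+\xi\|_\infty\le CL(1+\|\Delta\|)$ with probability tending to one. For the lower bound, fix $\Delta\in\Theta$. Generate $\lfloor n/2\rfloor$ labels from $\Delta$ and the rest from $-\Delta$. An adversary can produce this dataset under either shift, and the two corruption vectors differ by $2X\Delta$. Since $\|X\Delta\|_\infty\ge L\|\Delta\|$ with probability tending to one, $\mathcal R_k(\Theta)\ge L\|\Delta\|$. Theorem 2 supplies the term of order $L$. ∎

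**Proof of Proposition 2.** We may assume that $\epsilon^2\sqrt n/\ell\ge1$, since otherwise the bound is trivial. Here $\theta=0$, so the uncorrupted centered labels are $\xi$. For a large constant $K$, put
$$\alpha=K\lambda_0\sqrt\ell,\qquad s=\lfloor\epsilon^2/(100\alpha^2)\rfloor,\qquad T=\{1,\dots,s\},\qquad u=\alpha\operatorname{sign}(x_1)_T.$$
Then $s\to\infty$, $s\le M$, $\|u\|\le\epsilon/10$ and $\alpha s\asymp\epsilon^2\sqrt n/\ell$.

Use the coupling from Step 3 of the proof of Theorem 2, with $I=1$. It gives $y'=Xu+\xi'$, where $\xi'$ is standard normal and independent of $X$, and $\xi_1'=\xi_1$. With probability at least $0.9$, $y'$ differs from $\xi$ in at most $k$ places. In that case the adversary presents $y'$. Otherwise it does nothing.

Apply Lemmas 2 and 3 with $m=n$ and $\eta=\xi'$. Given $\xi'$, each coordinate of $G_\tau(0)$ is a centered normal with variance at most $\|\xi'\|^2/n^2$. So $\|G_\tau(0)\|_\infty\le3\lambda_0/4$ with probability tending to one. Put
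$$d=\tilde\Delta-u,\qquad q=\psi_\tau(\xi'-Xd)-\psi_\tau(\xi'),\qquad U=\langle G_\tau(0)-G_\tau(d),d\rangle.$$
Since $\psi_\tau$ is nondecreasing and $1$-Lipschitz, $U\ge\|q\|^2/n$. The optimality condition $G_\tau(d)\in\lambda_0\partial\|\tilde\Delta\|_1$ gives both
$$U\le2\lambda_0\|u\|_1\le1\qquad\text{and}\qquad U\le2\lambda_0\|d_T\|_1-\lambda_0\|d\|_1/4.$$
The first inequality and the argument for (8) give $\|\tilde\Delta\|_0<M$. The second and (6) then give $\|d\|\le C\lambda_0\sqrt s$, because $\lambda_0\sqrt s\to0$. They also give $\|d\|_1\le8\|d_T\|_1\le C\lambda_0s$.

With probability tending to one, $\|x_1\|_\infty\le2\sqrt\ell$, $x_1^\top u\ge\alpha s/2$ and $|\xi_1|\le L$. For large $K$,
$$x_1^\top\tilde\Delta\ge\alpha s/2-C\sqrt\ell\,\lambda_0s\ge\alpha s/4.$$
In (4), $\tilde e_1$ is the residual $y_1'-x_1^\top\tilde\Delta$ soft-thresholded at $\tau$. Since $y_1'=\xi_1+e_1^*$, we conclude that $|\tilde e_1-e_1^*|\ge\alpha s/4-\tau-L$. ∎

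## References

- Bastani, H. (2021). Predicting with proxies: transfer learning in high dimension. *Management Science* 67.
- Becker, C. and Gather, U. (2001). The largest nonidentifiable outlier: a comparison of multivariate simultaneous outlier identification rules. *Computational Statistics & Data Analysis* 36.
- Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics* 46.
- Chornomaz, B., Koren, Y., Moran, S. and Waknine, T. (2025). Agnostic learning under targeted poisoning: optimal rates and the role of randomness. arXiv:2506.03075.
- Dalalyan, A. and Thompson, P. (2019). Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator. *NeurIPS*; arXiv:1904.06288.
- Davies, L. and Gather, U. (1993). The identification of multiple outliers. *Journal of the American Statistical Association* 88.
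- Diakonikolas, I., Gao, C., Kane, D., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.
- Donoho, D. and Johnstone, I. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81.
- Donoho, D., Liu, R. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Annals of Statistics* 18.
- Gao, J., Karbasi, A. and Mahmoody, M. (2021). Learning and certification under instance-targeted poisoning. *UAI*; arXiv:2105.08709.
- Hanneke, S., Karbasi, A., Mahmoody, M., Mehalel, I. and Moran, S. (2022). On optimal learning under targeted data poisoning. *NeurIPS*; arXiv:2210.02713.
- Jain, A., Orlitsky, A. and Ravindrakumar, V. (2022). Robust estimation algorithms don't need to know the corruption level. Preprint.
- Javanmard, A. and Montanari, A. (2018). Debiasing the Lasso: optimal sample size for Gaussian designs. *Annals of Statistics* 46.
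- Lepski, O. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35.
- Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society B* 84.
- Nguyen, N. and Tran, T. (2013). Robust Lasso with missing and grossly corrupted observations. *IEEE Transactions on Information Theory* 59.
- Pan, S. (2025). Robust transfer regression with corrupted labels. arXiv:2502.16594.
- She, Y. and Owen, A. (2011). Outlier detection using nonconvex penalized regression. *Journal of the American Statistical Association* 106.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Zhang, C.-H. and Zhang, S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society B* 76.
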